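\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{Affine Rigidity of Koopman Operators from Finitely Many Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamics with a bounded Koopman operator over the native space of the Gaussian kernel are known to be affine. This manuscript strengthens that theorem to a sharp inequality for finite data. If the kernel dynamic mode decomposition (DMD) operator built on a grid of $D^n$ snapshots has norm at most $M\ge1$, then the data lie within $CM^{2/D}/\sqrt D$ of an affine map. For large $D$, this bound is optimal up to a constant factor for every $M\ge6$. A version with any exponent larger than $2$ is proved for general sets of snapshots, including random samples. No regularity of the dynamics is assumed, and the inequalities extend to a class of entire kernels that includes bandlimited kernels. In the limit, the affine conclusion follows on every set with non-pluripolar closure, which may be a fractal or a single trajectory.
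\end{abstract}

\section{Introduction}

Kernel based dynamic mode decomposition (DMD) builds a linear model of a dynamical system from snapshots $x_1,\dots,x_N\in\R^n$ and their successors $F(x_1),\dots,F(x_N)$ \citep{williams}. The model is a finite rank substitute for the Koopman operator, $\mathcal K_Fg=g\circ F$, over a reproducing kernel Hilbert space (RKHS). Its analysis often begins by assuming that $\mathcal K_F$ is bounded.

For entire kernels this assumption is severe. \citet{gonzalez} proved that an entire map with a bounded Koopman operator over the native space of the Gaussian kernel is affine. The same conclusion was known for the Fock space \citep{carswell} and the Paley--Wiener space \citep{chacon}. \citet{ikeda} obtained it for a class of translation invariant kernels containing the Gaussian, and for arbitrary maps defined on an open subset of $\R^n$. Building on their theorem, \citet[Theorem E.1]{colbrook} computed the exact operator norm in the Gaussian case. \citet{ishikawa23,ishikawa26} extended affine rigidity to quasi-Banach spaces of entire functions and to weighted operators.

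These theorems require the dynamics on an open set. They do not constrain a finite collection of snapshots, where every map yields a bounded operator. They also do not say how fast the norm of the DMD operator grows for nonlinear dynamics, or how much nonlinearity is compatible with a given norm.

This manuscript answers both questions. Let $M_X(F)$ be the RKHS norm of the DMD operator built on a set $X$, and let $\Delta_X(F)$ be the uniform distance on $X$ from $F$ to the affine maps. For the kernel $\exp(-|x-y|^2/2)$ and the equispaced grid $X_D\subset[-1,1]^n$ with $D$ points per side, we prove that
\begin{equation}\label{eq:modulus}
\sup\big\{\Delta_{X_D}(F)\ :\ F:X_D\to[-1,1]^n,\ M_{X_D}(F)\le M\big\}\ \asymp\ \min\Big\{1,\frac{M^{2/D}}{\sqrt D}\Big\}
\end{equation}
for all large $D$ and all $M\ge6$, with constants that depend only on $n$ (Corollary \ref{cor:modulus}). In particular, the DMD operators of a continuous non-affine self-map of the cube have norm at least $c^DD^{D/4}$. Boundedness may therefore be replaced by growth as fast as $D^{\theta D}$ for any $\theta<1/4$, and the constant $1/4$ is optimal.

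The grid is not essential. Theorem \ref{thm:main} gives the upper bound in \eqref{eq:modulus}, with $2$ replaced by any $\gamma>2$, on every set that controls polynomials of degree less than $D$ up to an exponential factor. It applies to scattered and random snapshots and to kernels other than the Gaussian. Letting $D\to\infty$ recovers the theorem of \citet{gonzalez} and extends it to sets without interior (Corollary \ref{cor:thin}).

The proofs test the operator on high powers of the coordinates. This may be viewed as a discrete counterpart of the action on jets used by \citet{ikeda} and \citet{ishikawa23}. The difficulty is that finite data have no derivatives and no canonical analytic continuation, so Liouville's theorem is not available. Lemmas \ref{lem:key} and \ref{lem:secant} take its place.

\section{Reproducing Kernel Hilbert Spaces}\label{sec:rkhs}

Write $|z|$ for the Euclidean norm on $\C^n$. For a function $u$, let $|u|_X$ be the supremum of $|u|$ over a set $X$, and let $|u|_r$ be its supremum over the complex ball $|z|\le r$. Fix $\rho\ge1$ and put $\Omega=\{x\in\R^n:|x|\le\rho\}$.

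Consider kernels $K(x,y)=\int_{\R^n}e^{i\xi\cdot(x-y)}w(\xi)\,d\xi$, where $w\ge0$ is even, bounded, and integrable, and write $K_y=K(\cdot,y)$. The complex native space $H$ consists of the functions $h(x)=\int e^{i\xi\cdot x}\hat h(\xi)\,d\xi$ for which $\hat h$ vanishes where $w$ does and $\|h\|_H^2=\int|\hat h|^2/w<\infty$ (cf. \citealp[Proposition 4]{ikeda}). We call $K$ \emph{admissible with scale} $(R_D)_{D\ge1}$ if $1\le R_D\le D$, $R_D\to\infty$, and there is a $B\ge1$ such that, for every integer $D\ge1$,
\begin{equation}\label{eq:admissible}
\int_{\R^n}e^{2R_D|\xi|}w(\xi)\,d\xi\le B^{2D}
\qquad\text{and}\qquad
w(\xi)\ge B^{-2D}\ \text{ for }|\xi|\le\frac{D}{BR_D}.
\end{equation}
If $a^{-1}e^{-a|\xi|^p}\le w(\xi)\le ae^{-|\xi|^p/a}$ for some $a\ge1$ and $p>1$, then Young's inequality gives \eqref{eq:admissible} with $R_D=D^{1-1/p}$. \textit{Thus every Gaussian kernel is admissible with $R_D=\sqrt D$.} If $w$ has compact support and is bounded away from zero near the origin, as for the Paley--Wiener kernel, then \eqref{eq:admissible} holds with $R_D=D$.

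Throughout, $K$ is admissible and $R=R_D$. The letter $C$ denotes a constant that may change from line to line. It may depend on $n,B,\rho$ and on the parameters $\Lambda,\gamma,\delta$ introduced below, but not on $D$ or the data.

By the Cauchy--Schwarz inequality, every $h\in H$ extends to an entire function, and
\begin{equation}\label{eq:growth}
|h|_R\le B^D\|h\|_H.
\end{equation}
Set $\tau=1/(2\sqrt nBR)$. If $h\in L^2(\R^n)$ is continuous and $\hat h$ is supported in $[-2D\tau,2D\tau]^n$, then Plancherel's theorem and \eqref{eq:admissible} give
\begin{equation}\label{eq:band}
\|h\|_H\le B^D\|h\|_{L^2}.
\end{equation}
We will use the function $S(x)=\prod_{j=1}^n\sin(\tau x_j)/(\tau x_j)$. Its Fourier transform is supported in $[-\tau,\tau]^n$, and $\|S\|_{L^2}=(\pi/\tau)^{n/2}\le C^D$. The following lemma bounds the cost of approximating a monomial in $H$.

\begin{lemma}\label{lem:monomial}
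Suppose that $R\ge2\rho$, and let $1\le k\le L\le D/2$ be integers. For each $i\in\{1,\dots,n\}$ there is a $\psi\in H$ with $\|\psi\|_H\le C^DR^k$ and $|\psi-z_i^k|_\rho\le C^DR^{-L}$.
\end{lemma}

\begin{proof}
The Taylor coefficients of $(\arcsin s)^k$ are nonnegative and sum to $(\pi/2)^k$. Let $P$ be the sum of its terms of degree less than $2L$. For $|s|\le1$ we have $|P(s)|\le2^k$ and $|(\arcsin s)^k-P(s)|\le2^k|s|^{2L}$. Define
\[
\psi(z)=\tau^{-k}P(\sin\tau z_i)\,\big(1-(1-S(z))^L\big).
\]
On $\R^n$, $|\psi|\le\tau^{-k}2^{k+L}|S|$, and $\hat\psi$ is supported in $[-3L\tau,3L\tau]^n$. The norm bound follows from \eqref{eq:band}.

Now let $|z|\le\rho$. Since $\tau\rho\le1/4$, we have $|\sin\tau z_i|\le2\tau\rho\le1/2$ and $\arcsin(\sin\tau z_i)=\tau z_i$. Also, $|1-S(z)|\le e^{\tau^2|z|^2/6}-1\le\tau^2\rho^2$. Hence $|\psi(z)-z_i^k|\le2^{k+1}(2\rho)^{2L}\tau^{2L-k}\le C^DR^{-L}$.
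\end{proof}

\section{Koopman Operators over Sets of Snapshots}\label{sec:snapshots}

Let $X\subset\Omega$ be nonempty, and let $H_X$ be the closed span of $\{K_x:x\in X\}$. For a map $F:X\to\C^n$, define $M_X(F)\in[0,\infty]$ as the least $M$ with the following property: for each $g\in H_X$ there is an $h\in H$ such that $h=g\circ F$ on $X$ and $\|h\|_H\le M\|g\|_H$. If $\mathcal K_F$ is bounded over $H$, then $M_X(F)\le\|\mathcal K_F\|$ for every $X$.

When $X=\{x_1,\dots,x_N\}$, put $\mathbf G=(K(x_i,x_j))_{i,j}$ and $\mathbf A=(K(F(x_i),x_j))_{i,j}$. The matrix $\mathbf G$ is positive definite because $w>0$ near the origin. If $g=\sum c_jK_{x_j}$, then the interpolant $h$ of least norm has coefficient vector $\mathbf G^{-1}\mathbf Ac$. The matrix $\mathbf G^{-1}\mathbf A$ is the DMD matrix of \citet{gonzalez}. Thus $M_X(F)$ is the RKHS norm of the DMD operator, and it can be computed from the data as the spectral norm
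\begin{equation}\label{eq:matrix}
M_X(F)=\|\mathbf G^{-1/2}\mathbf A\mathbf G^{-1/2}\|.
\end{equation}
The nonlinearity of the data is measured by
\[
\Delta_X(F)=\inf\big\{\,\sup\nolimits_{x\in X}|F(x)-Ax-b|\ :\ A\in\C^{n\times n},\ b\in\C^n\big\}.
\]
For real $F$, taking real parts shows that $A$ and $b$ may be chosen real.

Given $\Lambda\ge1$, we say that $X$ is \emph{$(D,\Lambda)$-norming} if $|p|_1\le\Lambda^D|p|_X$ for every complex polynomial $p$ of degree less than $D$ (cf. \citealp{brudnyi}). Section \ref{sec:sampling} verifies this condition for common sampling schemes.

Two standard facts will be used, both obtained by restriction to complex lines through the origin. First, $|p|_r\le r^{\deg p}|p|_1$ for $r\ge1$. Second, if $u$ is entire and $T_du$ is the sum of its Taylor terms of degree less than $d$, then
\begin{equation}\label{eq:taylor}
|u-T_du|_r\le2(r/s)^d|u|_s\qquad\text{for }s\ge2r.
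\end{equation}
Together they yield a Schwarz lemma of a type familiar from transcendence theory \citep{bombieri}.

\begin{lemma}\label{lem:schwarz}
If $X\subset\Omega$ is $(D,\Lambda)$-norming, $u$ is entire, $r\ge\rho$, and $s\ge2r$, then
\[
|u|_r\le(\Lambda r)^D\big(|u|_X+4(\rho/s)^D|u|_s\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, $|T_Du|_r\le(\Lambda r)^D|T_Du|_X\le(\Lambda r)^D(|u|_X+2(\rho/s)^D|u|_s)$. Since $\Lambda\rho\ge1$, we also have $|u-T_Du|_r\le2(\Lambda r)^D(\rho/s)^D|u|_s$.
\end{proof}

The next lemma converts a bound on the DMD operator into a statement about polynomials.

\begin{lemma}\label{lem:powers}
Suppose that $X\subset\Omega$ is $(D,\Lambda)$-norming, $R\ge2\rho$, $|F|_X\le\rho$, and $M=\max\{1,M_X(F)\}$ is finite. Let $f$ be a component of $F$, and let $1\le L\le D/2$ be an integer. For each $0\le k\le L$ there is a polynomial $p_k$ of degree less than $L+k$ such that
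\[
|f^k-p_k|_X\le C^DMR^{-L}.
\]
\end{lemma}

\begin{proof}
Take $p_0=1$. For $k\ge1$, let $\psi$ be given by Lemma \ref{lem:monomial} for the coordinate corresponding to $f$, and let $g$ be its orthogonal projection onto $H_X$. Then $\psi-g$ vanishes on $X$, and both $g$ and $\psi-g$ have norm at most $C^DR^k$. Lemma \ref{lem:schwarz} with $r=\rho$ and $s=R$, together with \eqref{eq:growth}, gives $|\psi-g|_\rho\le C^DR^{k-D}\le C^DR^{-L}$. Hence $|g\circ F-f^k|_X\le C^DR^{-L}$.

Choose $h\in H$ with $h=g\circ F$ on $X$ and $\|h\|_H\le MC^DR^k$, and put $p_k=T_{L+k}h$. By \eqref{eq:growth} and \eqref{eq:taylor}, $|h-p_k|_X\le2(\rho/R)^{L+k}B^D\|h\|_H\le C^DMR^{-L}$.
\end{proof}

\section{Rigidity from Finitely Many Snapshots}\label{sec:rigidity}

The $L$th power of a non-affine polynomial has degree at least $2L$. When $M$ is small, Lemma \ref{lem:powers} says that $f^L$ behaves on $X$ like a polynomial of smaller degree. This section turns that discrepancy into an estimate for arbitrary data.

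\subsection{General Sets of Snapshots}

\begin{lemma}\label{lem:key}
For each $0<\delta\le1$ there is an $\eta=\eta(\delta,\rho,\Lambda)>0$ with the following property. Let $L\ge4/\delta^2$ and $(2+\delta)L\le D\le3L$ be integers, let $X\subset\Omega$ be $(D,\Lambda)$-norming, and let $\phi:X\to\C$ satisfy $|\phi|_X\le1$. Suppose that for each $1\le k\le L$ there is a polynomial $g_k$ of degree less than $L+k$ with $|\phi^k-g_k|_X\le\eta^L$. Then $|\phi-\ell|_X\le1/2$ for some affine function $\ell$.
\end{lemma}

\begin{proof}
Put $r=\rho+1$. Let $s\ge2r$ be a number to be chosen at the end, and set $\eta=(\Lambda s)^{-3}/16$. In this proof, $C$ depends only on $\delta,\rho,\Lambda$, and not on $s$.

Write $g=g_1$, $g_0=1$, and $e_j=gg_j-g_{j+1}$ for $1\le j<L$. The hypotheses give $|g_k|_X\le2$ and $|e_j|_X\le4\eta^L$. Since $\deg g_k<2L\le D\le3L$, the norming property gives
\begin{equation}\label{eq:gk}
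|g_k|_t\le2\Lambda^{3L}t^{2L}\qquad(t\ge1,\ 0\le k\le L).
\end{equation}
We also have the telescoping identity
\begin{equation}\label{eq:telescope}
g^k-g_k=\sum_{j=1}^{k-1}g^{k-1-j}e_j.
\end{equation}

\emph{Step 1: $g$ is bounded independently of $L$.} Let $k=\lceil\delta L\rceil\le L$. For $j<k$ we have $\deg e_j<2L+j<D$, so
\[
|e_j|_s\le4(\Lambda s)^{3L}\eta^L=4\cdot16^{-L}\le\frac1{2L}.
\]
If $|z|\le s$ and $|g(z)|\ge1$, then \eqref{eq:telescope} gives $|g(z)|^k\le|g_k(z)|+\frac12|g(z)|^k$. From \eqref{eq:gk} and $L/k\le1/\delta$ we obtain
\begin{equation}\label{eq:gbound}
|g|_t\le(4\Lambda^3t^2)^{1/\delta}\qquad(1\le t\le s).
\end{equation}
In particular, $|g|_r\le b:=(4\Lambda^3r^2)^{1/\delta}$, and $b$ does not depend on $s$.

\emph{Step 2: $g_k$ is close to $g^k$ on a complex ball for every $k\le L$.} By \eqref{eq:gk} and \eqref{eq:gbound}, $|e_j|_s\le C^Ls^{2L+2/\delta}$ for all $1\le j<L$. The assumptions on $L$ and $D$ give $2L+2/\delta-D\le-\delta L/2$. Lemma \ref{lem:schwarz} therefore yields
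\[
|e_j|_r\le C^L\big(\eta^L+s^{-\delta L/2}\big)\le(Cs^{-\delta/2})^L.
\]
The sum in \eqref{eq:telescope} costs a factor of at most $Lb^L\le(2b)^L$. Hence
\begin{equation}\label{eq:close}
|g^k-g_k|_r\le(Cs^{-\delta/2})^L\qquad(0\le k\le L).
\end{equation}

\emph{Step 3: the second derivatives of $g$ are small.} Fix $x\in\Omega$ and a unit vector $v\in\R^n$, and write $g(x+tv)=a_0+a_1t+a_2t^2+\cdots$. Cauchy's estimates on $|t|\le1$ give $|a_0|,|a_1|\le b$. The coefficient of $t^{2L}$ in
\[
\big(g(x+tv)-a_0-a_1t\big)^L=\sum_{k=0}^L\binom Lk\,g(x+tv)^k\,(-a_0-a_1t)^{L-k}
\]
is $a_2^L$. Replacing each $g^k$ on the right by $g_k$ produces a polynomial in $t$ of degree less than $2L$. By \eqref{eq:close}, the replacement changes the sum by at most $(1+2b)^L(Cs^{-\delta/2})^L$ on $|t|\le1$. Another application of Cauchy's estimates gives $|a_2|\le(1+2b)Cs^{-\delta/2}$.

Choose $s$ so large that this bound is at most $1/(4\rho^2)$. Since $a_2=\frac12\partial_v^2g(x)$, Taylor's formula shows that $\ell=T_2g$ satisfies $|g-\ell|_\Omega\le1/4$. Finally, $|\phi-g|_X\le\eta^L\le1/4$.
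\end{proof}

\begin{theorem}\label{thm:main}
Let $K$ be admissible with scale $(R_D)$, and let $\gamma>2$. There is a constant $C=C(n,B,\rho,\Lambda,\gamma)$ such that, for every $D\ge1$, every $(D,\Lambda)$-norming set $X\subset\Omega$, and every map $F:X\to\C^n$ with $|F|_X\le\rho$,
\[
\Delta_X(F)\le\frac{C}{R_D}\max\{1,M_X(F)\}^{\gamma/D}.
\]
\end{theorem}

\begin{proof}
We may assume that $\gamma\le3$ and that $M=\max\{1,M_X(F)\}$ is finite. Put $\delta=(\gamma-2)/2$ and $L=\lceil D/\gamma\rceil$. There is a $D_0(\gamma)$ such that $L\ge4/\delta^2$ and $(2+\delta)L\le D\le3L$ whenever $D\ge D_0$. If $D<D_0$ or $R<2\rho$, then $R$ is bounded by a constant, and the claim follows from $\Delta_X(F)\le\rho$. Assume therefore that $D\ge D_0$ and $R\ge2\rho$.

Let $f$ be a component of $F$, let $\ell$ be a best affine approximation to $f$ on $X$, and suppose that $\epsilon=|f-\ell|_X$ is positive. Then $\epsilon\le\rho$ and $|\ell|_X\le2\rho$. The function $\phi=(f-\ell)/\epsilon$ satisfies $|\phi|_X=1$, and its distance from the affine functions is $1$. With $p_j$ from Lemma \ref{lem:powers}, set
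\[
g_k=\epsilon^{-k}\sum_{j=0}^k\binom kjp_j\,(-\ell)^{k-j}\qquad(1\le k\le L).
\]
Then $\deg g_k<L+k$, and since $D\le3L$,
\[
|\phi^k-g_k|_X\le\Big(\frac{3\rho}{\epsilon}\Big)^LC^DMR^{-L}\le\Big(\frac{C_1M^{1/L}}{\epsilon R}\Big)^L
\]
for a constant $C_1$. The conclusion of Lemma \ref{lem:key} fails for $\phi$, so $C_1M^{1/L}/(\epsilon R)>\eta$. Thus $\epsilon\le C_1\eta^{-1}M^{\gamma/D}/R$. Applying this to each component completes the proof.
\end{proof}

\subsection{Snapshots on a Grid}

For $D\ge3$, let $E_D=\{-1+2j/(D-1):0\le j<D\}$ and $X_D=E_D^n$, and take $\rho=\sqrt n$. On the unit disc, the moduli of the Lagrange polynomials of $E_D$ sum to at most
\[
\sum_{j=0}^{D-1}\frac{(D-1)^{D-1}}{j!\,(D-1-j)!}\le(2e)^{D-1}.
\]
Hence $X_D$ is $(D,(2e)^n)$-norming. Since $E_D$ contains $\pm1$ and a point of $[-1/3,1/3]$, we also have
\begin{equation}\label{eq:square}
|t^2-\ell(t)|_{E_D}\ge1/3\qquad\text{for every affine }\ell.
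\end{equation}

On the grid, the endpoint $\gamma=2$ can be reached. The next lemma is a quantitative analogue of the fact that a set of at most $2L+1$ points with the Cayley--Bacharach property in degree $L$ is collinear (\citealp{bastianelli}; see also \citealp{levinson}).

\begin{lemma}\label{lem:secant}
Let $L\ge1$, and let $E\subset[-1,1]$ consist of $2L+1$ points at mutual distances at least $1/(2L)$. Let $f:E\to[-1,1]$ and $\eta>0$. Suppose that for each $0\le k\le L$ there is a polynomial $p_k$ of degree less than $L+k$ with $|f^k-p_k|_E\le\eta^L$. Then $|f-\ell|_E\le480e^3\eta$ for some affine function $\ell$.
\end{lemma}

\begin{proof}
Fix $a\in E$, and label the other points $t_1,\dots,t_{2L}$ so that the slopes $\sigma_j=(f(t_j)-f(a))/(t_j-a)$ are nondecreasing. For $1\le j\le L$, put
\[
\lambda_j(t,y)=(t_j-t)(f(t_{j+L})-y)-(t_{j+L}-t)(f(t_j)-y).
\]
This is an affine function of $(t,y)$ whose three coefficients have modulus at most $2$. The function $\Pi(t)=\prod_{j=1}^L\lambda_j(t,f(t))$ vanishes on $E\setminus\{a\}$. Its divided difference of order $2L$ over $E$ is therefore
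\[
\frac{\Pi(a)}{\prod_{j=1}^{2L}(a-t_j)}=\prod_{j=1}^L(\sigma_{j+L}-\sigma_j).
\]
On the other hand, $\Pi$ is a combination of the functions $t^if^k$ with $i+k\le L$, and the moduli of the coefficients sum to at most $6^L$. So $\Pi$ is within $(6\eta)^L$ on $E$ of a polynomial of degree less than $2L$. The divided difference annihilates such polynomials, and its norm with respect to $|\cdot|_E$ is at most $\sum_{j=0}^{2L}(2L)^{2L}/(j!\,(2L-j)!)\le(2e)^{2L}$. Consequently,
\[
\prod_{j=1}^L(\sigma_{j+L}-\sigma_j)\le(24e^2\eta)^L.
\]

Put $\theta=24e^3\eta$. Since $L!/L^L\ge e^{-L}$, there is an $m\in\{1,\dots,L\}$ such that the $m$th smallest factor in this product is at most $\theta m/L$. The index intervals $[j,j+L]$ of the $m$ smallest factors all contain $L$, and together they contain at least $L+m$ indices. Let $\ell_a(t)=f(a)+\sigma_L(t-a)$. Counting $a$ itself, we have $|f-\ell_a|\le2\theta m/L$ on a subset of $E$ with at least $L+m+1$ points.

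Repeat the construction at any other $a'\in E$, obtaining $m'$ and $\ell_{a'}$. The two subsets share at least $m+m'+1$ points, and there $|\ell_a-\ell_{a'}|\le2\theta(m+m')/L\le4\theta$. Two of these points are at least $(m+m')/(2L)$ apart, so the slope of $\ell_a-\ell_{a'}$ has modulus at most $8\theta$. Thus $|\ell_a-\ell_{a'}|\le20\theta$ on $[-1,1]$. Since $\ell_{a'}(a')=f(a')$, we conclude that $|f-\ell_a|_E\le20\theta$.
\end{proof}

\begin{theorem}\label{thm:grid}
Let $K$ be admissible with scale $(R_D)$. There is a constant $C=C(n,B)$ such that, for every $D\ge3$ and every $F:X_D\to[-1,1]^n$,
\[
\Delta_{X_D}(F)\le\frac{C}{R_D}\max\{1,M_{X_D}(F)\}^{2/D}.
\]
\end{theorem}

\begin{proof}
Put $M=\max\{1,M_{X_D}(F)\}$ and $\theta=M^{2/D}/R$. Since $\Delta_{X_D}(F)\le\sqrt n$, we may assume that $D\ge6$, $R\ge2\sqrt n$, and $M\le R^{D/2}$. Let $L=\lfloor(D-1)/2\rfloor$, so that $2L+1\le D\le2L+2\le3L$. Then $M^{1/L-2/D}\le R^{1/L}\le(3L)^{1/L}\le3$. Hence the error in Lemma \ref{lem:powers} is at most $(C\theta)^L$.

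Let $f$ be a component of $F$. Consider a line on which one or two coordinates equal a parameter $t$ and the others are fixed in $E_D$. Restrict $f$ and the polynomials $p_k$ to this line. If $D$ is odd, Lemma \ref{lem:secant} shows that $f$ is within $C\theta$ of an affine function of $t\in E_D$. If $D$ is even, apply that lemma to the first $D-1$ points and to the last $D-1$ points. The two affine functions differ by at most $C\theta$ on the common points, which span an interval of length at least $1$. They therefore differ by at most $C\theta$ on $[-1,1]$, and the same conclusion holds.

Let $I_i$ denote linear interpolation in the variable $x_i$ at the nodes $\pm1$. It has norm $1$ with respect to $|\cdot|_{X_D}$, and the lines with one varying coordinate give $|f-I_if|_{X_D}\le C\theta$. Hence $Q=I_1\cdots I_nf$, which is affine in each variable separately, satisfies $|f-Q|_{X_D}\le C\theta$.

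For $i\ne j$, the restriction of $Q$ to a line $x_i=x_j=t$ is a quadratic whose coefficient of $t^2$ is $\partial_i\partial_jQ$. By \eqref{eq:square}, $|\partial_i\partial_jQ|\le C\theta$ whenever the remaining coordinates are $\pm1$. This derivative is independent of $x_i,x_j$ and affine in each remaining variable, so the bound holds on the whole cube. Since $\partial_i^2Q=0$, Taylor's formula puts $Q$, and hence $f$, within $C\theta$ of an affine function.
\end{proof}

\section{Sharpness of the Estimates}\label{sec:sharp}

Quadratic maps show that the preceding bounds cannot be improved. For $0<\epsilon\le1/2$, let
\[
F_\epsilon(x)=(x_1/2+\epsilon x_1^2,\ x_2,\dots,x_n).
\]
This map sends $[-1,1]^n$ into itself, and $\Delta_{X_D}(F_\epsilon)\ge\epsilon/3$ by \eqref{eq:square}.

\begin{lemma}\label{lem:upper}
Let $F$ be a polynomial map with $|F(z)|\le R$ on the polydisc $|z_j|\le r_j$, where $4\le r_j\le R$ for each $j$. Then $M_{X_D}(F)\le C^D\prod_{j=1}^n(R/r_j)^D$.
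\end{lemma}

\begin{proof}
Let $\|g\|_H=1$. Put $t_j=\tau r_j/2\le1/4$ and $z_j(\zeta)=\tau^{-1}\arcsin\zeta_j$. On the polydisc $|\zeta_j|\le t_j$ we have $|\arcsin\zeta_j|\le2|\zeta_j|$, and hence $|z_j(\zeta)|\le r_j$. By \eqref{eq:growth}, the holomorphic function
\[
v(\zeta)=g(F(z(\zeta)))\prod_{j=1}^n\frac{\arcsin\zeta_j}{\zeta_j}
\]
is bounded there by $2^nB^D$. Let $P$ be its interpolant, of degree less than $D$ in each variable, at the points $(\sin\tau x_1,\dots,\sin\tau x_n)$ with $x\in X_D$.

The nodes satisfy $|\sin\tau x_j|\le\tau\le t_j/2$. By Cauchy's formula, the divided difference of $v$ of order $\alpha=(\alpha_1,\dots,\alpha_n)$ has modulus at most $4^nB^D\prod_j(2/t_j)^{\alpha_j}$. The corresponding Newton basis polynomial is bounded by $\prod_j2^{\alpha_j}$ on $[-1,1]^n$. On that cube, therefore,
\[
|P|\le(4D)^nB^D\prod_j(4/t_j)^D\le C^D\prod_j(R/r_j)^D.
\]
The function $h(x)=P(\sin\tau x_1,\dots,\sin\tau x_n)S(x)$ equals $g\circ F$ on $X_D$, and $\hat h$ is supported in $[-D\tau,D\tau]^n$. The claim follows from \eqref{eq:band}.
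\end{proof}

\begin{theorem}\label{thm:sharp}
For every admissible kernel there are $C_0\ge1$ and $D_0$ such that
\[
M_{X_D}(F_\epsilon)\le C_0^D\max\{1,\epsilon R_D\}^{D/2}\qquad(D\ge D_0,\ 0<\epsilon\le1/2).
\]
For $K(x,y)=\exp(-|x-y|^2/2)$, we also have $M_{X_D}(F_\epsilon)\le6$ whenever $D\ge D_0$ and $\epsilon\le1/(16\sqrt D)$.
\end{theorem}

\begin{proof}
We have $|F_\epsilon(z)|\le|z|+\epsilon|z_1|^2$. The first claim follows from Lemma \ref{lem:upper} with $r_1=\min\{R/(2\sqrt n),\sqrt{R/(2\epsilon)}\}$ and $r_j=R/(2\sqrt n)$ for $j>1$.

For the Gaussian kernel, the matrix in \eqref{eq:matrix} is the Kronecker product of its one dimensional version with an identity matrix. So we may take $n=1$ and $f(z)=z/2+\epsilon z^2$. The space $H$ then consists of the functions $g(z)=e^{-z^2/2}\sum c_jz^j$ with $\|g\|_H^2=\sum j!\,|c_j|^2<\infty$ \citep{steinwart}. Integration in polar coordinates shows that $\|g\|_H^2=\pi^{-1}\int_\C|g(z)|^2e^{-2(\operatorname{Im}z)^2}dA$.

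Let $\|g\|_H=1$, and write $v(z)=e^{z^2/2}g(f(z))=\sum v_jz^j$. On the disc $|z|\le2\sqrt D$ we have $\epsilon|z|\le1/8$. Thus $f$ is injective there, $|f'|\ge1/4$, and $|\operatorname{Im}f(z)|\le|\operatorname{Im}z|$. A change of variables gives
\[
\sum_{j\ge0}|v_j|^2\int_0^{4D}t^je^{-t}dt=\frac1\pi\int_{|z|\le2\sqrt D}|g(f(z))|^2e^{-2(\operatorname{Im}z)^2}dA\le16.
\]
For $j<2D$ we have $\int_{4D}^\infty t^je^{-t}dt\le(j+1)!/(4D)\le j!/2$, and so $\sum_{j<2D}j!\,|v_j|^2\le32$. For every $j$, restricting the integral to $[D,D+1]$ gives $|v_j|\le4e^{2D}D^{-j/2}$. Hence $|v-T_{2D}v|_2\le C^DD^{-D}$ for $D\ge16$.

Let $q$ be the polynomial of degree less than $D$ that interpolates $v-T_{2D}v$ on $E_D$. By Cauchy's formula on $|z|=2$, its Newton coefficients have modulus at most $2|v-T_{2D}v|_2$. The moduli of its monomial coefficients therefore sum to at most $C^DD^{-D}$. The function $h=e^{-z^2/2}(T_{2D}v+q)$ equals $g\circ f$ on $E_D$, and
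\[
\|h\|_H\le\sqrt{32}+\sqrt{D!}\,C^DD^{-D}\le6
\]
for large $D$.
\end{proof}

Taking $\epsilon=1/R_D$ shows that the factor $1/R_D$ in Theorems \ref{thm:main} and \ref{thm:grid} has the optimal order for every admissible kernel. Taking $\epsilon=1/2$ shows that Theorem \ref{thm:main} fails for every $\gamma<2$.

\begin{corollary}\label{cor:modulus}
For $K(x,y)=\exp(-|x-y|^2/2)$, the two sided estimate \eqref{eq:modulus} holds for all $D\ge D_0$ and $M\ge6$. Moreover, if $F:[-1,1]^n\to[-1,1]^n$ is continuous and not affine, then there is a $c=c(F)>0$ such that $M_{X_D}(F)\ge c^DD^{D/4}$ for all large $D$. The map $F_{1/2}$ satisfies $M_{X_D}(F_{1/2})\le C_0^DD^{D/4}$ for $D\ge D_0$.
\end{corollary}

\begin{proof}
The upper bound in \eqref{eq:modulus} follows from Theorem \ref{thm:grid} and $\Delta_{X_D}(F)\le\sqrt n$. For the lower bound, apply Theorem \ref{thm:sharp} with $\epsilon=\min\{1/2,M^{2/D}/(C_0^2\sqrt D)\}$ if $M\ge C_0^D$, and with $\epsilon=1/(16\sqrt D)$ otherwise.

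Suppose that $F$ is continuous and $\Delta_{X_D}(F)\to0$ along a subsequence. The approximating affine maps are bounded at the vertices of the cube, so they have a limit point, and by continuity this limit equals $F$. Hence $\liminf\Delta_{X_D}(F)>0$ for non-affine $F$, and Theorem \ref{thm:grid} gives the stated growth. The last claim follows from Theorem \ref{thm:sharp}.
\end{proof}

\section{Concerning Sampling and Thin State Spaces}\label{sec:sampling}

\subsection{Scattered Snapshots}

Suppose that $X\subset[-1,1]^n$ meets each of the $q^n$ congruent subcubes of $[-1,1]^n$. \citet[Lemma 1]{madych} proved that there is a constant $\kappa_n$ such that $\sup_{[-1,1]^n}|p|\le e^{2n\kappa_nD}|p|_X$ for all real polynomials of degree less than $D$, provided that $q\ge\kappa_nD$. The cube contains $X_D$, and complex polynomials can be split into real and imaginary parts. So for $q\ge3\kappa_n$, the set $X$ is $(\lfloor q/\kappa_n\rfloor,\Lambda)$-norming with $\Lambda$ depending only on $n$. For a Gaussian kernel and any $F:X\to[-1,1]^n$, Theorem \ref{thm:main} becomes
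\[
\Delta_X(F)\le Cq^{-1/2}\max\{1,M_X(F)\}^{C/q}.
\]
No separation of the snapshots is required.

\subsection{Thin Sets and Random Snapshots}

A subset of $\C^n$ is \emph{pluripolar} if some plurisubharmonic function $u\not\equiv-\infty$ on $\C^n$ equals $-\infty$ on it. Subsets of $\R^n$ of positive Lebesgue measure are not pluripolar, and neither are products of $n$ compact subsets of $\R$ of positive logarithmic capacity \citep{klimek}. The latter include products of Cantor sets with arbitrarily small Hausdorff dimension. Part (a) of the next lemma is classical \citep{siciak}. Its proof is included because it also gives part (b).

\begin{lemma}\label{lem:sampling}
(a) If the closure of $X\subset\Omega$ is not pluripolar, then there is a $\Lambda$ such that $X$ is $(D,\Lambda)$-norming for every $D$.

(b) Let $\mu$ be a Borel probability measure on $\Omega$ that is not concentrated on a pluripolar set. There are $c>0$ and $\Lambda$ such that, for all large $N$, a set of $N$ independent samples from $\mu$ is $(\lfloor cN^{1/n}\rfloor,\Lambda)$-norming with probability at least $1-e^{-cN}$.
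\end{lemma}

\begin{proof}
Let $p_j$, $j\ge1$, be any polynomials with $\deg p_j<D_j$ and $|p_j|_1=1$, and put $u_j=D_j^{-1}\log|p_j|$. Then $u_j(z)\le\log^+|z|$, and $u_j(z_j)=0$ for some $|z_j|\le1$. The ball of radius $2$ about $z_j$ contains the unit ball, and $u_j-\log3\le0$ on it. The submean inequality on this ball bounds $\int_{|z|\le1}u_j$ from below, uniformly in $j$. Hence $u=\sum_j2^{-j}u_j$ is plurisubharmonic and not identically $-\infty$. It follows that
\[
Z=\{z:u_j(z)\le-2^j\text{ for all large }j\}
\]
is pluripolar. If (a) failed, the $p_j$ could be chosen with $u_j\le-2^j$ on the closure of $X$. That closure would then lie in $Z$, a contradiction.

For (b), we first claim that there are $\beta>0$ and $\Lambda$ such that
\begin{equation}\label{eq:remez}
\mu\{x:|p(x)|\ge\Lambda^{-D}|p|_1\}\ge\beta\qquad\text{for all }D\text{ and all }p\text{ with }\deg p<D.
\end{equation}
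Otherwise the $p_j$ could be chosen with $\mu\{u_j\ge-2^j\}<2^{-j}$, and the Borel--Cantelli lemma would give $\mu(Z)=1$.

For fixed $D$, the sets in \eqref{eq:remez} are nonnegativity sets of real polynomials of degree less than $2D$. Their Vapnik--Chervonenkis dimension is at most the dimension of that polynomial space \citep{dudley}, and hence at most $V=(2D)^n$. By the $\varepsilon$-net theorem \citep{blumer}, for $N\ge\max\{V,8/\beta\}$, the probability that $N$ samples miss some set of measure at least $\beta$ in such a class is at most $2(2eN/V)^V2^{-\beta N/2}$. For $D=\lfloor cN^{1/n}\rfloor$, with $c$ small and $N$ large, this is at most $e^{-cN}$. A sample that meets every set in \eqref{eq:remez} is $(D,\Lambda)$-norming.
\end{proof}

\begin{corollary}\label{cor:thin}
Let $K$ be admissible, and let $X\subset\R^n$ be a bounded set whose closure is not pluripolar. Let $F$ be any map from $X$ to $\R^n$, or a bounded map from $X$ to $\C^n$. If $g\circ F$ extends to a function in $H$ for every $g\in H$, then $F$ is the restriction of an affine map.
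\end{corollary}

\begin{proof}
Each $g\circ F$ has a unique extension in $H_X$. By the closed graph theorem, the map from $g$ to this extension has finite norm $M$, and $M_X(F)\le M$.

If $F$ is real, then taking the supremum of $|g(F(x))-g(F(x'))|$ over $\|g\|_H\le1$ gives
\[
\|K_{F(x)}-K_{F(x')}\|_H\le M\|K_x-K_{x'}\|_H\qquad(x,x'\in X).
\]
The right side is uniformly small when $|x-x'|$ is small. By the Riemann--Lebesgue lemma, $\|K_y-K_{y'}\|_H^2\to2K(0,0)>0$ as $|y-y'|\to\infty$. Covering $X$ by finitely many small balls shows that $F$ is bounded.

In either case, choose $\rho$ with $X\subset\Omega$ and $|F|_X\le\rho$. By Lemma \ref{lem:sampling}(a), Theorem \ref{thm:main} applies for every $D$ with the same constant. Letting $D\to\infty$ gives $\Delta_X(F)=0$.
\end{proof}

If $F$ is entire and $X$ is a real ball, the identity theorem makes $F$ affine on $\C^n$. This is the theorem of \citet{gonzalez}. The corollary also applies when $X$ is a single bounded trajectory whose closure is not pluripolar.

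\begin{corollary}\label{cor:random}
Let $K$ be a Gaussian kernel, let $\mu$ be as in Lemma \ref{lem:sampling}(b), and let $Y_N$ consist of the first $N$ terms of a sequence of independent samples from $\mu$. There are $c,C>0$, depending only on $K$, $\mu$, and $\rho$, with the following properties. For large $N$, with probability at least $1-e^{-cN}$, every map $F:Y_N\to\Omega$ satisfies
\[
\Delta_{Y_N}(F)\le CN^{-1/(2n)}\max\{1,M_{Y_N}(F)\}^{CN^{-1/n}}.
\]
If a Borel map $F:\Omega\to\Omega$ does not agree $\mu$-almost everywhere with any affine map, then almost surely $M_{Y_N}(F)\ge\exp(cN^{1/n}\log N)$ for all large $N$.
\end{corollary}

\begin{proof}
The inequality follows from Theorem \ref{thm:main} and Lemma \ref{lem:sampling}(b). By the Borel--Cantelli lemma, the norming property and the inequality hold almost surely for all large $N$. Since $\Delta_{Y_N}(F)$ is nondecreasing in $N$, it remains to show that it is almost surely positive for some $N$.

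Once $Y_N$ is norming with $D\ge2$, at most one affine map agrees with $F$ on $Y_N$. If there is one, the set on which it equals $F$ has $\mu$-measure less than $1$. Conditionally on the first $N$ samples, the probability that all later samples lie in that set is zero.
\end{proof}

\section{Conclusion}

Affine rigidity of Koopman operators over the Gaussian native space is the limiting case of an inequality between two quantities computed from data: the norm of the DMD operator and the distance from the affine maps. On a grid of $N$ snapshots, a bounded norm permits nonlinearity of order $N^{-1/(2n)}$ and no more, and \eqref{eq:modulus} gives the full dependence on the norm. The upper bounds extend to scattered and random snapshots, to thin state spaces, and to other entire kernels.

Two questions are not settled here. The first is whether the endpoint $\gamma=2$, proved for grids, holds for every norming set. The second is what replaces affine rigidity when the snapshots lie on an algebraic hypersurface, where the norming condition fails for large $D$.

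\small
\begin{thebibliography}{99}

\bibitem[Bastianelli et~al.(2014)]{bastianelli}
F. Bastianelli, R. Cortini, and P. De Poi. The gonality theorem of Noether for hypersurfaces. \emph{J. Algebraic Geom.}, 23, 2014.

\bibitem[Blumer et~al.(1989)]{blumer}
A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.

\bibitem[Bombieri and Lang(1970)]{bombieri}
E. Bombieri and S. Lang. Analytic subgroups of group varieties. \emph{Invent. Math.}, 11, 1970.

\bibitem[Brudnyi and Yomdin(2013)]{brudnyi}
A. Brudnyi and Y. Yomdin. Norming sets and related Remez-type inequalities. arXiv:1312.6050, 2013.

\bibitem[Carswell et~al.(2003)]{carswell}
B. J. Carswell, B. D. MacCluer, and A. Schuster. Composition operators on the Fock space. \emph{Acta Sci. Math. (Szeged)}, 69, 2003.

\bibitem[Chac\'on et~al.(2007)]{chacon}
G. A. Chac\'on, G. R. Chac\'on, and J. Gim\'enez. Composition operators on spaces of entire functions. \emph{Proc. Amer. Math. Soc.}, 135, 2007.

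\bibitem[Colbrook et~al.(2026)]{colbrook}
M. Colbrook, R. Moldenhauer, F. M. Philipp, M. Schaller, and K. Worthmann. Koopman operators on function spaces: invariance, compactness, and self-adjointness. arXiv:2611.38208, 2026.

\bibitem[Dudley(1978)]{dudley}
R. M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6, 1978.

\bibitem[Gonzalez et~al.(2021)]{gonzalez}
E. Gonzalez, M. Abudia, M. Jury, R. Kamalapurkar, and J. A. Rosenfeld. The kernel perspective on dynamic mode decomposition. arXiv:2106.00106, 2021. Published in \emph{Trans. Mach. Learn. Res.}, 2024.

\bibitem[Ikeda et~al.(2019)]{ikeda}
M. Ikeda, I. Ishikawa, and Y. Sawano. Composition operators on reproducing kernel Hilbert spaces with analytic positive definite functions. arXiv:1911.11992, 2019. Journal version in \emph{J. Math. Anal. Appl.}, 511:126048, 2022.

\bibitem[Ishikawa(2023)]{ishikawa23}
I. Ishikawa. Bounded composition operators on functional quasi-Banach spaces and stability of dynamical systems. \emph{Adv. Math.}, 424:109048, 2023.

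\bibitem[Ishikawa(2026)]{ishikawa26}
I. Ishikawa. Dynamical rigidity for weighted composition operators on holomorphic function spaces. arXiv:2604.03965, 2026.

\bibitem[Klimek(1991)]{klimek}
M. Klimek. \emph{Pluripotential Theory}. Oxford University Press, 1991.

\bibitem[Levinson and Ullery(2021)]{levinson}
J. Levinson and B. Ullery. A Cayley--Bacharach theorem and plane configurations. arXiv:2102.08525, 2021.

\bibitem[Madych and Nelson(1992)]{madych}
W. R. Madych and S. A. Nelson. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. \emph{J. Approx. Theory}, 70, 1992.

\bibitem[Siciak(1981)]{siciak}
J. Siciak. Extremal plurisubharmonic functions in $\C^n$. \emph{Ann. Polon. Math.}, 39, 1981.

\bibitem[Steinwart et~al.(2006)]{steinwart}
I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory}, 52, 2006.

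\bibitem[Williams et~al.(2015)]{williams}
M. O. Williams, C. W. Rowley, and I. G. Kevrekidis. A kernel-based method for data-driven Koopman spectral analysis. \emph{J. Comput. Dyn.}, 2, 2015.

\end{thebibliography}

\end{document}
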